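\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,enumitem}

\newcommand{\ST}{\mathcal{S}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rn}{\mathbb{R}}
\newcommand{\qn}{\mathbb{Q}}
\newcommand{\cn}{\mathbb{C}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem*{ax}{Ax's theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\title{Identifying a Markov decision process from a single choice probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cao} showed that the reward in an entropy-regularized Markov decision process can be recovered by varying the discount factor, given the transition law and the policy in every state. We show that far less is needed. The probability of one action in one state, as a function of the discount factor, determines the number of states, the transition law and the reward. Precisely, for an open set of rewards of full measure, the true process is the unique smallest one that fits this function, up to changes that affect no behavior. When every state offers a choice between distinct transition laws, this holds if and only if a linear controllability condition is satisfied. Finitely many discount factors suffice, and we determine the generic number to within one. We also characterize, for arbitrary finite processes, when two choice probabilities agree at all discount factors. The proofs rest on an algebraic independence theorem for the soft Bellman equation.
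\end{abstract}

\section{Introduction}

Inverse reinforcement learning asks what an agent's behavior reveals about her objectives. The question was posed for linear control systems by \citet{kalman}, and for Markov decision processes (MDPs) by \citet{ng}. A reward that merely reproduces the observed behavior is of limited use. To predict how the agent responds to a change of circumstances, as \citet{lucas} demanded of economic models, one needs the reward she actually faces.

\citet{cao} located the obstacle for entropy-regularized agents. A single policy is consistent with every value function, so it cannot separate present rewards from future ones. They also found a remedy: under a linear condition on the dynamics, the policies for two discount factors determine the reward up to a constant. This remedy asks a great deal of the observer, who must know the agent's state space and transition law, and must see her act in every state. Yet the states we most need to understand may be those in which she has never been observed. She may also plan with a model, or with a notion of state, that differs from ours.

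In this paper we remove these requirements together. We fix one state $s_0$ and one action $a_0$, and observe only the probability $q(\gamma)$ that an agent with discount factor $\gamma$ chooses $a_0$ in $s_0$. Nothing that happens afterwards is observed. We prove that this scalar function generically determines the entire decision problem, including its states, actions, transition probabilities and rewards (Theorem~\ref{thm:main}). The condition on the dynamics is that the first action can shift the distribution of future states in every direction. This condition is also necessary. For a process with $n$ states and $m$ state--action pairs, $n(m-1)+1$ generic discount factors suffice, and fewer than $n(m-1)$ do not (Theorem~\ref{thm:finite}).

This cannot be seen from the linear equations used in earlier work. The value of a fixed policy in a fixed state is a rational function of $\gamma$, which holds at most $2n$ numbers. A regularized agent, however, adjusts all her future choices as $\gamma$ varies. Each such choice contributes a transcendental function of $\gamma$ to her present decision. We show that, once the choices are split into prime factors, these functions are algebraically independent (Theorem~\ref{thm:indep}). This holds in every finite MDP. It gives a complete description of when two MDPs have the same function $q$ (Theorem~\ref{thm:equiv}), and shows that $q$ always determines the same choice probability under any deadline or schedule of discount rates (Corollary~\ref{cor:transfer}).

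\section{Background on entropy-regularized control}

\paragraph{The environment.} An MDP $\M=(\ST,\AC,\mathcal T,f)$ consists of a finite state space $\ST$, a finite nonempty action set $\AC(s)$ for each state, a transition kernel $\mathcal T$ and a reward $f(s,a)\in\rn$. The discount factor will vary, so we do not include it in $\M$. The \emph{size} $|\M|=\sum_s|\AC(s)|$ is the number of state--action pairs.

Functions on $\ST$ are column vectors and signed measures are row vectors. We write $P_{sa}$ for the row vector $\mathcal T(\cdot|s,a)$, $e_s$ for the unit mass at $s$, and $Z$ for the space of row vectors whose entries sum to zero. A \emph{decision rule} $\alpha$ selects an action $\alpha(s)$ in each state, and $P_\alpha$ is the matrix with rows $P_{s\alpha(s)}$.

\paragraph{Entropy-regularized MDP.} The agent maximizes the expectation of $\sum_{t\ge0}\gamma^t\big(f(S_t,A_t)-\lambda\log\pi(A_t|S_t)\big)$, where $\lambda>0$ and $\gamma\in[0,1)$. Her policy depends on $f$ and $\lambda$ only through $f/\lambda$, so we take $\lambda=1$. For $v:\ST\to\rn$, define
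\[
B(v)(s)=\log\sum_{a\in\AC(s)}e^{f(s,a)+P_{sa}v},\qquad
\sigma(a|s;v)=e^{f(s,a)+P_{sa}v-B(v)(s)}.
\]
The optimal value and policy are characterized by
\begin{equation}\label{eq:bellman}
V_\gamma=B(\gamma V_\gamma),\qquad \pi_\gamma(a|s)=\sigma(a|s;\gamma V_\gamma);
\end{equation}
see \citet[Section 2]{cao}. The Jacobian $DB(v)$ has rows $\sum_a\sigma(a|s;v)P_{sa}$, so it is a convex combination of the matrices $P_\alpha$. Hence $v\mapsto B(\gamma v)$ is a contraction in the maximum norm for $|\gamma|<1$. By the implicit function theorem, its fixed point $V_\gamma$ is real analytic on $(-1,1)$. We identify analytic functions of $\gamma$ with their Taylor series at $0$.

\paragraph{The myopic agent.} We will expand around $\gamma=0$. Let $\rho=V_0=B(0)$ and $p=\pi_0$, so that $f(s,a)=\rho(s)+\log p(a|s)$. Let $\bar P$ be the matrix with rows $\bar P_s=\sum_ap(a|s)P_{sa}$, and put
\[
\delta_{sa}=P_{sa}-\bar P_s,\qquad y_s(v)=\log\sum_ap(a|s)e^{\delta_{sa}v}.
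\]
Then $y_s$ and its derivative vanish at $v=0$, and
\begin{equation}\label{eq:split}
B(v)=\rho+\bar Pv+y(v),\qquad
\log\sigma(a|s;v)=\log p(a|s)+\delta_{sa}v-y_s(v).
\end{equation}

\section{Analysis of a single choice probability}\label{sec:analysis}

A \emph{marked MDP} is an MDP with a distinguished state--action pair $(s_0,a_0)$. Its \emph{choice curve} is
\[
q_\M(\gamma)=\pi_\gamma(a_0|s_0),\qquad \gamma\in[0,1).
\]
Our inverse problem is to recover $\M$ from $q_\M$. In this section we determine when two marked MDPs have the same choice curve, with no assumption on either of them.

\paragraph{Further literature.} The closest results are the two-agent theorem of \citet[Theorem 2]{cao} and its necessary and sufficient form due to \citet{rolland}. \citet{yao} consider unknown discount factors, and \citet{kim} and \citet[Section 4]{cao} use a finite horizon in place of a second agent. The underlying non-identifiability is also known in econometrics \citep{magnac}, where \citet{an} recover subjective transition probabilities from variation in choice probabilities. These works take the state space as known and observe behavior throughout it.

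A second line of work recovers the dynamics from an agent whose rewards are known. It uses policies for a rich family of goals \citep{richens}, numerical $Q$-values \citep{letcher}, or optimal actions for every reward \citep{batra}. We know of no earlier result which recovers an MDP from behavior in one state. The nearest analogue is the theorem of \citet{fefferman}, that a generic sigmoidal neural network is determined by its output.

Three of our tools are borrowed. Factoring exponential sums as Laurent polynomials goes back to \citet{ritt}. The transcendence input is the theorem of \citet{ax}, and the way we use it, by comparing linear dimension with transcendence degree, is familiar from the theory of exponential fields \citep{zilber}. The dimension count in Section~\ref{sec:finite} follows \citet{sontag}.

\subsection{Choice polynomials}

Fix an arbitrary MDP, and let
\[
U=\spn\{V_\gamma:\gamma\in[0,1)\},\qquad N=\{\mu:\mu v=0\text{ for all }v\in U\}.
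\]
For a row vector $\mu$, let $[\mu]\in U^*$ be its restriction to $U$. We write $\mu\equiv\mu'$ when $[\mu]=[\mu']$, that is, when $\mu-\mu'\in N$.

Let $\Lambda$ be the additive subgroup of $U^*$ generated by all the $[\delta_{sa}]$. It is finitely generated and torsion free, so it has a $\mathbb Z$-basis $\omega_1,\dots,\omega_d$. The group ring $\rn[\Lambda]$ consists of the finite sums $F=\sum_{\omega\in\Lambda}c_\omega X^\omega$, with $X^\omega X^{\omega'}=X^{\omega+\omega'}$. It is the ring of Laurent polynomials in $X^{\omega_1},\dots,X^{\omega_d}$. In particular it has unique factorization, and its units are the nonzero monomials. Each $v\in U$ gives a ring homomorphism $F\mapsto F(v)=\sum_\omega c_\omega e^{\omega(v)}$.

\begin{defn}
The \emph{choice polynomial} of a state $s$ is $F_s=\sum_ap(a|s)X^{[\delta_{sa}]}\in\rn[\Lambda]$.
\end{defn}

Thus $y_s(v)=\log F_s(v)$ on $U$. A choice polynomial may factor, for instance when an action consists of two unrelated decisions. Let $G_1,\dots,G_r$ be the distinct prime factors of $\prod_sF_s$, one from each class of associates. As each $F_s$ is positive on $U$, no $G_j$ vanishes on $U$. We scale so that $G_j(0)=1$, and then $G_j>0$ on $U$. Let $\nu_{sj}$ be the multiplicity of $G_j$ in $F_s$, and let $\nu$ be the resulting $|\ST|\times r$ matrix, with rows $\nu_s$. Finally, set
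\[
\eta_j(v)=\log G_j(v)-g_j(v),\qquad v\in U,
\]
where $g_j\in U^*$ is the derivative of $\log G_j$ at $0$.

We have $F_s=X^\omega\prod_jG_j^{\nu_{sj}}$ for some $\omega\in\Lambda$. Differentiating the logarithm at $0$ gives $\omega=-\sum_j\nu_{sj}g_j$. Therefore
\begin{equation}\label{eq:nu}
y(v)=\nu\,\eta(v)\quad\text{for }v\in U,\qquad\text{and}\qquad F_s=F_t\iff\nu_s=\nu_t.
\end{equation}
Write $h_j(\gamma)=\eta_j(\gamma V_\gamma)$ and $R(\gamma)=(I-\gamma\bar P)^{-1}$. Combining \eqref{eq:bellman}, \eqref{eq:split} and \eqref{eq:nu}, we obtain
\begin{equation}\label{eq:expansion}
V_\gamma=R(\gamma)\big(\rho+\nu\,h(\gamma)\big).
\end{equation}

\subsection{Algebraic independence}

Let $K=\cn(\gamma)$ be the field of rational functions of $\gamma$. We use the power series form of Schanuel's conjecture, proved by \citet{ax}.

\begin{ax}
If $u_1,\dots,u_\ell\in\gamma\,\cn[[\gamma]]$ are linearly independent over $\qn$, then
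\[
\trdeg_KK(u_1,\dots,u_\ell,e^{u_1},\dots,e^{u_\ell})\ge\ell.
\]
\end{ax}

Our first theorem shows that no cancellation is possible between the terms of \eqref{eq:expansion}.

\begin{thm}\label{thm:indep}
For every MDP, the functions $h_1,\dots,h_r$ are algebraically independent over $K$.
\end{thm}

\begin{proof}
Put $x_i=\omega_i(\gamma V_\gamma)$ for $i\le d$, and $z_j=\log G_j(\gamma V_\gamma)=h_j+g_j(\gamma V_\gamma)$ for $j\le r$. These series vanish at $\gamma=0$. Since the $V_\gamma$ span $U$, the linear map $\omega\mapsto\omega(\gamma V_\gamma)$ is injective on $U^*$. Hence $x_1,\dots,x_d$ are linearly independent over $\qn$.

By \eqref{eq:expansion}, for every $\omega\in U^*$ there are $b_0,\dots,b_r\in K$, with no pole at $0$, such that
\begin{equation}\label{eq:delay}
\omega(\gamma V_\gamma)=\gamma\Big(b_0+\sum_jb_jh_j\Big).
\end{equation}
Consider the field $L=K(h_1,\dots,h_r,e^{x_1},\dots,e^{x_d})$. It contains every $x_i$ and $z_j$, by \eqref{eq:delay}. It also contains $e^{z_j}$, which is the Laurent polynomial $G_j$ evaluated at $(e^{x_1},\dots,e^{x_d})$. Let the $\qn$-span of the $x_i$ and $z_j$ have dimension $d+r-k$. Applying Ax's theorem to a basis chosen from among these series gives
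\begin{equation}\label{eq:lower}
\trdeg_KL\ge d+r-k.
\end{equation}

Suppose $k\ge1$. Then there are $k$ linearly independent relations with integer coefficients,
\begin{equation}\label{eq:relations}
\sum_ia_{li}x_i+\sum_jn_{lj}z_j=0,\qquad l=1,\dots,k.
\end{equation}
As the $x_i$ are independent, the matrix $(n_{lj})$ has rank $k$. We use these relations in two ways.

First, substituting \eqref{eq:delay} into \eqref{eq:relations} shows that
\[
\sum_j(n_{lj}+\gamma b_{lj})h_j\in K,\qquad l=1,\dots,k,
\]
for some $b_{lj}\in K$ with no pole at $0$. The coefficient matrix has rank $k$ at $\gamma=0$, and so has rank $k$ over $K$. Thus $\trdeg_KK(h_1,\dots,h_r)\le r-k$.

Second, exponentiating the first relation shows that the Laurent polynomial
\[
X^{\sum_ia_{1i}\omega_i}\prod_{j:\,n_{1j}>0}G_j^{n_{1j}}-\prod_{j:\,n_{1j}<0}G_j^{-n_{1j}}
\]
vanishes at $(e^{x_1},\dots,e^{x_d})$. This polynomial is nonzero by unique factorization, since some $n_{1j}\neq0$. Thus $\trdeg_KK(e^{x_1},\dots,e^{x_d})\le d-1$.

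Together these bounds give $\trdeg_KL\le d+r-k-1$, contradicting \eqref{eq:lower}. Hence $k=0$, and \eqref{eq:lower} shows that the $d+r$ generators of $L$ are algebraically independent over $K$.
\end{proof}

\subsection{Observational equivalence}

The curve $\gamma\mapsto\gamma V_\gamma$ is one-dimensional, while $U$ may have dimension $|\ST|$. Nevertheless, two choice probabilities that agree along the curve must agree on all of $U$.

\begin{thm}\label{thm:equiv}
The following hold for every MDP.
\begin{enumerate}[label=(\roman*)]
\item If $\mu\in N$, then $\mu\rho=0$, $\mu\nu=0$ and $\mu\bar P\in N$. The space $U$ is the smallest linear subspace that $B$ maps into itself.
\item For two state--action pairs $(s,a)$ and $(s',a')$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\pi_\gamma(a|s)=\pi_\gamma(a'|s')$ for all $\gamma\in[0,1)$;
\item $p(a|s)=p(a'|s')$, $F_s=F_{s'}$ and $\delta_{sa}\equiv\delta_{s'a'}$;
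\item $\sigma(a|s;v)=\sigma(a'|s';v)$ for all $v\in U$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Theorem~\ref{thm:indep}, the functions $1,h_1,\dots,h_r$ are linearly independent over $K$. From \eqref{eq:expansion} and $R(\gamma)=\sum_t\gamma^t\bar P^t$, it follows that
\begin{equation}\label{eq:N}
\mu\in N\iff\mu R\rho=0\text{ and }\mu R\nu=0\iff\mu\bar P^t\rho=0\text{ and }\mu\bar P^t\nu=0\text{ for all }t\ge0.
\end{equation}
This proves the first claim. For $\mu\in N$ and $v\in U$, we then have $\mu B(v)=\mu\rho+\mu\bar Pv+\mu\nu\,\eta(v)=0$, so $B(U)\subset U$. Conversely, a linear subspace that $B$ maps into itself contains the iterates of $v\mapsto B(\gamma v)$ started at $0$, and hence their limit $V_\gamma$.

(ii) Assume (a), and put $\mu=\delta_{sa}-\delta_{s'a'}$. By \eqref{eq:split}--\eqref{eq:expansion},
\[
0=\Big(\log\frac{p(a|s)}{p(a'|s')}+\gamma\mu R\rho\Big)+\big(\gamma\mu R\nu-\nu_s+\nu_{s'}\big)h.
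\]
Both brackets vanish identically, by Theorem~\ref{thm:indep}. Setting $\gamma=0$ gives $p(a|s)=p(a'|s')$ and $\nu_s=\nu_{s'}$. What remains is $\mu R\rho=0$ and $\mu R\nu=0$. Now (b) follows from \eqref{eq:nu} and \eqref{eq:N}. Finally, (b) implies (c) by \eqref{eq:split}, and (c) implies (a) by \eqref{eq:bellman}.
\end{proof}

To compare two MDPs, we apply this theorem to their disjoint union. The result also covers an agent with a \emph{schedule} $\gamma_1,\gamma_2,\ldots\in[0,1]$, who gives period $t$ the weight $\gamma_1\cdots\gamma_t$. We require either that some $\gamma_T=0$, which represents a deadline, or that $\sup_t\gamma_t<1$.

\begin{coro}\label{cor:transfer}
Two marked MDPs $\M,\M'$ have the same choice curve if and only if there is a linear subspace of $\rn^{\ST}\times\rn^{\ST'}$ which is mapped into itself by $(v,v')\mapsto(B(v),B'(v'))$, and on which $\sigma(a_0|s_0;v)=\sigma'(a_0'|s_0';v')$. In that case, the marked actions have the same probability at time $0$ under every schedule.
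\end{coro}

\begin{proof}
If the curves agree, the space $U$ of the disjoint union has both properties, by Theorem~\ref{thm:equiv}. Conversely, any such subspace contains $U$, so the curves agree. Under a schedule, dynamic programming in the disjoint union gives the initial policy $\sigma(\cdot|\cdot\,;v)$, where $v=\lim_{T\to\infty}\gamma_1B(\gamma_2B(\cdots\gamma_TB(0)))$. This vector lies in $U$.
\end{proof}

\begin{rmk}
The subspace in Corollary~\ref{cor:transfer} plays the role of a bisimulation \citep{givan}, although it relates value functions instead of states. That such a subspace forces equal behavior is elementary. The content of the corollary is that equal behavior has no other cause.
\end{rmk}

\section{Identification of states, transitions and rewards}

Some changes to an MDP affect no behavior. If we add a constant to $f$, and a common vector $w\in Z$ to every $P_{sa}$, then $V_\gamma$ changes by a constant function and $\pi_\gamma$ is unchanged. We can also enlarge an MDP without changing its choice curve, for example by splitting a state into two identical copies. The following is therefore the strongest form of identification available.

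\begin{defn}
Two marked MDPs are \emph{equivalent} if, after a relabeling of states and actions which matches the marked pairs, there are $c\in\rn$ and $w\in Z$ with
\[
f'(s,a)=f(s,a)+c,\qquad P'_{sa}=P_{sa}+w\qquad\text{for all }(s,a).
\]
A marked MDP $\M$ is \emph{identified} if every marked MDP $\M'$ with $q_{\M'}=q_\M$ and $|\M'|\le|\M|$ is equivalent to $\M$.
\end{defn}

In other words, an identified MDP is the unique smallest explanation of its choice curve. No condition is placed on the states, transitions or rewards of the competitor $\M'$. We now give our condition on the dynamics.

\begin{defn}
Let $C\subset Z$ be the span of the vectors
\[
(P_{s_0a}-P_{s_0b})P_{\alpha_1}\cdots P_{\alpha_t},
\]
where $a,b\in\AC(s_0)$, $t\ge0$, and $\alpha_1,\dots,\alpha_t$ are decision rules. The kernel is \emph{steerable from $s_0$} if $C=Z$.
\end{defn}

Equivalently, for each nonconstant function $u$ on $\ST$, the first action affects $\mathbb E[u(S_t)]$ for some time $t$ and some subsequent policy.

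\begin{thm}\label{thm:necessity}
If the kernel is not steerable from $s_0$, there is a nonconstant $u:\ST\to\rn$ such that, for every reward $f$, all the rewards $f(s,a)+\varepsilon u(s)$, $\varepsilon\in\rn$, give the same policy in $s_0$ at every discount factor. In particular, $\M$ is not identified for any reward.
\end{thm}

\begin{proof}
The space $H=\{v:cv=0\text{ for all }c\in C\}$ contains a nonconstant $u$. It is invariant under every $P_\alpha$, and hence under every $DB(v)$. Integrating $DB$ along a segment shows that $B(v')-B(v)\in H$ whenever $v'-v\in H$. The perturbed reward has operator $B+\varepsilon u$, so value iteration from $0$ shows that its value differs from $V_\gamma$ by an element of $H$. As $P_{s_0a}-P_{s_0b}\in C$, the odds between any two actions in $s_0$ are unchanged. Up to additive constants, only finitely many rewards are relabelings of $f$, so some perturbation is not equivalent to $\M$.
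\end{proof}

For the converse we need some facts about Laurent polynomials. For nonzero $F\in\rn[\Lambda]$, let $\dir(F)\subset U^*$ be the real span of the differences of its exponents. If $F$ has $t$ terms, its \emph{ratios} are the $t-1$ numbers obtained by dividing the other coefficients by a chosen one. The field they generate does not depend on this choice.

\begin{lem}\label{lem:algebra}
For nonzero elements of $\rn[\Lambda]$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\dir(FG)=\dir(F)+\dir(G)$.
\item If $G$ divides $F$, the ratios of $G$ are algebraic over the field generated by the ratios of $F$.
\item If $F_1,\dots,F_n$ each have at least two terms, and their ratios are jointly algebraically independent over $\qn$, then they are squarefree and pairwise coprime.
\item If $F$ has at least three terms, and its exponents are affinely independent, then $F$ is prime.
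\end{enumerate}
\end{lem}

\begin{proof}
(i) In $\Lambda\otimes\rn$, the Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors. Take the linear spaces parallel to these polytopes, and map them to $U^*$.

(ii) Scale $F$ so that one coefficient is $1$, and factor it over the algebraic closure in $\cn$ of the field of its ratios. An irreducible polynomial over an algebraically closed field remains irreducible over any extension. Hence $G$ is a unit times a product of these factors.

(iii) Scale each $F_i$ so that its coefficients are $1$ and its ratios. By algebraic independence, there is a derivation $\partial$ of the field $\rn$ which sends one ratio of $F_1$ to $1$, and all the other ratios to $0$. Acting on coefficients, $\partial$ is a derivation of $\rn[\Lambda]$. Moreover $\partial F_1$ is a unit, and $\partial F_i=0$ for $i\ne1$. Let $G$ be a prime factor of $F_1$. If $G^2$ divided $F_1$, then $G$ would divide the unit $\partial F_1$, which is impossible. Suppose $F_i=G^jJ$, where $i\neq1$, $j\ge1$ and $G\nmid J$. Then $jJ\,\partial G=-G\,\partial J$, so $G$ divides $\partial G$, and again $G$ divides $\partial F_1$. The claim follows by symmetry.

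(iv) Let $F$ have $t$ terms. After multiplying by a unit, its exponents are $0,\beta_1,\dots,\beta_{t-1}$. Extend the $\beta_i$ to a basis $\beta_1,\dots,\beta_d$ of $\Lambda\otimes\qn$, and choose $\ell\ge1$ so that the lattice generated by the $\beta_i/\ell$ contains $\Lambda$. Nonunits remain nonunits in the larger group ring, so it suffices to prove irreducibility there. With $Y_i=X^{\beta_i/\ell}$, we have
\[
F=c_1Y_1^\ell+\big(c_0+c_2Y_2^\ell+\dots+c_{t-1}Y_{t-1}^\ell\big).
\]
The bracket is nonconstant, and it is squarefree because it is coprime to its derivative in $Y_2$. Eisenstein's criterion in the variable $Y_1$ completes the proof.
\end{proof}

We say that a kernel has \emph{distinct choices} if every state has at least two actions, and $P_{sa}\ne P_{sb}$ whenever $a\ne b$. The second requirement is a normalization. Two actions with the same transition law enter $B$ only through $e^{f(s,a)}+e^{f(s,b)}$, and can be merged.

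The next theorem gives two alternative sufficient conditions. The first holds for almost every reward. The second is easier to check for a particular reward.

\begin{thm}\label{thm:sufficiency}
Suppose the kernel of $\M$ has distinct choices and is steerable from $s_0$. Then $\M$ is identified if either of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item With a reference action $a_s$ fixed in each state, the numbers $e^{f(s,a)-f(s,a_s)}$, for $s\in\ST$ and $a\ne a_s$, are algebraically independent over $\qn$. In addition, $P_{sa}\rho\ne P_{sb}\rho$ whenever $a\ne b$.
\item Every state has at least three actions, with affinely independent transition laws. In addition, the functions $z\mapsto B(z\rho)(s)$, $s\in\ST$, together with $1$ and $z$, are linearly independent on $\rn$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $q_{\M'}=q_\M$ and $|\M'|\le|\M|$. Put $n=|\ST|$ and $n'=|\ST'|$. Distinct choices force $n\ge2$. We apply Section~\ref{sec:analysis} to the disjoint union of $\M$ and $\M'$, extending row vectors on $\ST$ or $\ST'$ by zero. The spaces of zero-sum vectors on $\ST$ and on $\ST'$ are denoted by $Z$ and $Z'$. By Theorem~\ref{thm:equiv}(ii),
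\begin{equation}\label{eq:start}
F_{s_0}=F_{s_0'},\qquad\delta_{s_0a_0}\equiv\delta_{s_0'a_0'}.
\end{equation}
Call a set of states \emph{separated} if their choice polynomials are nonunits, squarefree and pairwise coprime, and each has exactly one term for each action. The corresponding rows of $\nu$ are then nonzero vectors of zeros and ones, with disjoint supports.

\medskip\noindent\emph{Step 1: $\ST$ is separated.} Under (A), the exponents $[\delta_{sa}]$, $a\in\AC(s)$, take different values at $\rho\in U$. So $F_s$ has one term for each action, and its ratios are the numbers $e^{f(s,a)-f(s,a_s)}$. Lemma~\ref{lem:algebra}(iii) now applies.

Under (B), we have $B(z\rho)\in U$ for all $z$, by Theorem~\ref{thm:equiv}(i). The independence assumption then shows that $N$ contains no nonzero vector supported on $\ST$. Hence the $[\delta_{sa}]$, $a\in\AC(s)$, are affinely independent, and $F_s$ is prime by Lemma~\ref{lem:algebra}(iv). If $\nu_s=\nu_t$, then $B(z\rho)(s)-B(z\rho)(t)$ is affine in $z$, by \eqref{eq:split} and \eqref{eq:nu}. This forces $s=t$, so the primes $F_s$ are pairwise coprime.

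\medskip\noindent\emph{Step 2: the choices of $\M$ reappear in $\M'$.} Define
\[
D=\{c\in Z:c\equiv c'\text{ for some }c'\in Z'\}.
\]
By Theorem~\ref{thm:equiv}(i), this subspace satisfies $D\bar P\subset D$. Call $s\in\ST$ \emph{matched} if each prime factor of $F_s$ divides $F_{s'}$ for some $s'\in\ST'$. We make two observations.

First, if $s$ is matched, then Lemma~\ref{lem:algebra}(i) gives
\[
\dir(F_s)\subset\sum_{s'\in\ST'}\dir(F_{s'})\subset\{[c']:c'\in Z'\}.
\]
Hence $D$ contains all the differences $P_{sa}-P_{sb}$, and so all the $\delta_{sa}$.

Second, if $c\in D$ and $c(s)\ne0$, then $s$ is matched. To see this, take $c'\in Z'$ with $c\equiv c'$, and a prime $G_j$ dividing $F_s$. Theorem~\ref{thm:equiv}(i) and Step 1 give $(c'\nu)_j=(c\nu)_j=c(s)\ne0$. So $G_j$ divides some $F_{s'}$.

By \eqref{eq:start}, $s_0$ is matched, so $D$ contains every $P_{s_0a}-P_{s_0b}$. For $c\in D$ and any decision rule $\alpha$, the two observations show that
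\[
cP_\alpha=c\bar P+\sum_{s:\,c(s)\neq0}c(s)\,\delta_{s\alpha(s)}\in D.
\]
Steerability now gives $D=Z$. As $n\ge2$, the second observation shows that every state of $\M$ is matched.

\medskip\noindent\emph{Step 3: an injection from $\ST$ to $\ST'$.} For each $s\in\ST$, choose a prime factor $G_{j(s)}$ of $F_s$. Let $E$ be the $n'\times n$ matrix with entries $E_{s's}=\nu_{s'j(s)}$. The computation in Step 2 shows that
\begin{equation}\label{eq:E}
c\in Z,\quad c'\in Z',\quad c\equiv c'\qquad\Longrightarrow\qquad c'E=c.
\end{equation}
Since $D=Z$, the row space of $E$ contains $Z$. As $E$ is nonzero and has nonnegative entries, it also has a row outside $Z$. Hence $E$ has rank $n$. A nonzero term in the expansion of a nonzero $n\times n$ minor gives an injection $\phi:\ST\to\ST'$ such that $G_{j(s)}$ divides $F_{\phi(s)}$ for all $s$. In particular, $n'\ge n$.

\medskip\noindent\emph{Step 4: $\phi$ is a bijection and $\ST'$ is separated.} Under (A), let $\mathbb F$ be the field generated over $\qn$ by the ratios of all the $F_{s'}$, $s'\in\ST'$, and let $t_{s'}$ be the number of terms of $F_{s'}$. Every $s\in\ST$ is matched, so the ratios of $F_s$ are algebraic over $\mathbb F$, by Lemma~\ref{lem:algebra}(ii). Therefore
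\[
|\M|-n\le\trdeg_\qn\mathbb F\le\sum_{s'\in\ST'}(t_{s'}-1)\le|\M'|-n'\le|\M|-n,
\]
and equality holds throughout. Thus $n'=n$, each $F_{s'}$ has one term for each action, and the ratios of the $F_{s'}$ are jointly algebraically independent. Each $F_{s'}$ is a nonunit, because $\phi$ is onto. Lemma~\ref{lem:algebra}(iii) shows that $\ST'$ is separated.

Under (B), the prime $F_s$ divides $F_{\phi(s)}$. By Lemma~\ref{lem:algebra}(i),
\[
|\AC'(\phi(s))|-1\ge\dim\dir(F_{\phi(s)})\ge\dim\dir(F_s)=|\AC(s)|-1.
\]
Since $|\M'|\le|\M|$, the map $\phi$ is onto and these are all equalities. So $F_{\phi(s)}$ has one term for each action, with affinely independent exponents. It is prime by Lemma~\ref{lem:algebra}(iv), and hence is an associate of $F_s$. Again $\ST'$ is separated.

\medskip\noindent\emph{Step 5: $\M'$ is equivalent to $\M$.} By Step 4, $E$ is the permutation matrix of $\phi$. For a row vector $c$ on $\ST$, write $c^\phi=\sum_sc(s)e_{\phi(s)}$. Then \eqref{eq:E} and $D=Z$ give
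\begin{equation}\label{eq:transport}
c\equiv c'\iff c'=c^\phi,\qquad\text{for }c\in Z,\ c'\in Z'.
\end{equation}
Taking $c=e_s-e_t$ with $t\ne s$, we get $\nu_s-\nu_t=\nu_{\phi(s)}-\nu_{\phi(t)}$. On each side the two rows have disjoint supports, so comparing positive parts gives $\nu_s=\nu_{\phi(s)}$. By \eqref{eq:nu}, $F_s=F_{\phi(s)}$.

Comparing the terms of these polynomials gives a bijection $a\mapsto a'$ from $\AC(s)$ to $\AC'(\phi(s))$, with $p(a|s)=p(a'|\phi(s))$ and $\delta_{sa}\equiv\delta_{\phi(s)a'}$. By \eqref{eq:start} and separation, these bijections match the marked pairs.

Relabel $\M'$ accordingly, and use primes for its data. Then $p'=p$, and \eqref{eq:transport} gives $\delta'_{sa}=\delta_{sa}$. Applying Theorem~\ref{thm:equiv}(i) to $c-c^\phi$, and using \eqref{eq:transport} once more, we obtain $c\rho=c\rho'$ and $c\bar P=c\bar P'$ for every $c\in Z$. So $\rho'-\rho$ is constant, and all rows of $\bar P'-\bar P$ equal a single vector $w\in Z$. As $f=\rho+\log p$ and $P_{sa}=\bar P_s+\delta_{sa}$, the two MDPs are equivalent.
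\end{proof}

To pass from (A) to an open set of rewards, we use the o-minimality of the real exponential field \citep{wilkie}. Call a set \emph{definable} if it is described by a first-order formula over $(\rn,+,\cdot,<,\exp)$ with real parameters. We need the following standard consequences \citep[Chapters 3 and 4]{dries}.
\begin{enumerate}[label=(O\arabic*)]
\item A definable subset of $\rn$ is a finite union of points and intervals. In a definable family, the number of these is bounded.
\item A definable subset of $\rn^k$ has measure zero if and only if its dimension is less than $k$. Its closure has the same dimension.
\item Definable maps do not increase dimension, and those with finite fibers preserve it.
\end{enumerate}
For fixed states and actions, \eqref{eq:bellman} shows that $q_\M(\gamma)$ is a definable function of $(\mathcal T,f,\gamma)$. We can now prove our main result.

\begin{thm}\label{thm:main}
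Fix a kernel with distinct choices, and a marked pair $(s_0,a_0)$. If the kernel is steerable from $s_0$, then $\M$ is identified for every reward in an open set of full Lebesgue measure. Otherwise, $\M$ is identified for no reward.
\end{thm}

\begin{proof}
The second statement is Theorem~\ref{thm:necessity}. For the first, note that the odds $e^{f(s,a)-f(s,a_s)}$ and the entries of $\rho$ form a smooth global coordinate system on the space of rewards. In these coordinates, (A) fails only on countably many algebraic hypersurfaces. By Theorem~\ref{thm:sufficiency}, the set of rewards for which $\M$ is not identified has measure zero. This set is definable: a competitor of size at most $|\M|$ has one of finitely many configurations of states and actions, and there are finitely many relabelings. By (O2), its closure also has measure zero.
\end{proof}

If the kernel is known, the theorem determines the reward in every state, up to a constant and up to those relabelings that preserve the marked pair and all differences $P_{sa}-P_{tb}$.

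\begin{rmk}
Steerability is a mild condition. If $c\in C$ and $c(s)\ne0$, then comparing $cP_\alpha$ for two rules that differ only at $s$ shows that $C$ contains every $P_{sa}-P_{sb}$. This gives two large classes of examples.

First, suppose that some $P_{s_0a}-P_{s_0b}$ has no zero entry, and that the differences $P_{sa}-P_{sb}$ over all states span $Z$. Then $C=Z$. The spanning condition is the one needed to identify the reward from two complete policies with different discount factors \citep{rolland}. Both conditions hold for almost every kernel with at least two states and at least two actions in each.

Second, suppose the kernel is deterministic, has distinct choices, and has a strongly connected aperiodic transition graph. Applying the observation above along paths from $s_0$ shows that $C$ contains the differences at every state. Induction on $t\geq1$ then gives $e_s-e_{s'}\in C$ whenever $s$ and $s'$ can both be reached in exactly $t$ steps. For large $t$ this covers all pairs, so $C=Z$.
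\end{rmk}

\begin{rmk}
Some rewards must be excluded. If $\rho$ is constant, then $V_\gamma$ is constant across states, and $\pi_\gamma=p$ for every $\gamma$. The choice curve then carries a single number. Theorem~\ref{thm:equiv} and Corollary~\ref{cor:transfer} still apply to all the excluded rewards.
\end{rmk}

\begin{ex}
Let $\ST=\{0,1,2\}$, and in each state let action $a\in\{0,1,2\}$ move to state $a$. This kernel is steerable from every state. Take $f(s,a)=s+\log p(a|s)$, where $p(\cdot|s)=(1,s+1,1)/(s+3)$. Then $\rho(s)=s$, and
\[
B(z\rho)(s)=s+z+\log\frac{s+1+2\cosh z}{s+3}.
\]
The logarithms are even in $z$. Their derivatives with respect to $u=2\cosh z$ are the linearly independent functions $1/(u+s+1)$. So (B) holds, and any one of the nine choice probabilities identifies this MDP.
\end{ex}

\section{Finitely many discount factors}\label{sec:finite}

It is not necessary to observe the whole choice curve. Fix a marked MDP $\M$ with $n$ states and size $m$. We consider two classes $\mathcal C$ of candidates.
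\begin{itemize}
\item \emph{Known dynamics.} The class consists of the marked MDPs that differ from $\M$ only in their reward. Put $\kappa=m-1$.
\item \emph{Unknown dynamics.} The class consists of all marked MDPs with at most $n$ states and size at most $m$. Put $\kappa=n(m-1)$.
\end{itemize}

\begin{thm}\label{thm:finite}
\begin{enumerate}[label=(\roman*)]
\item There is a number $J(m)$ such that two marked MDPs of size at most $m$, whose choice curves agree at $J(m)$ distinct discount factors, have the same choice curve.
\item Suppose $\M$ is identified. For almost every $(\gamma_1,\dots,\gamma_{\kappa+1})\in[0,1)^{\kappa+1}$, every $\M'\in\mathcal C$ with $q_{\M'}(\gamma_i)=q_\M(\gamma_i)$ for all $i$ is equivalent to $\M$.
\item Fix any set of fewer than $\kappa$ discount factors. Almost every member of $\mathcal C$ with the same states and actions as $\M$ shares its choice probabilities at these discount factors with infinitely many inequivalent members of $\mathcal C$.
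\end{enumerate}
\end{thm}

\begin{proof}
(i) The sets $\{\gamma:q_{\M_1}(\gamma)=q_{\M_2}(\gamma)\}$, for $|\M_1|,|\M_2|\le m$, form finitely many definable families. By analyticity, such a set contains an interval only if it is all of $[0,1)$. Otherwise it is finite, and (O1) bounds its cardinality in terms of $m$.

(ii) The choice curve depends only on the reduced parameter
\[
\theta=\big(f(s,a)-f(s_0,a_0),\ P_{sa}-P_{s_0a_0}\big)_{(s,a)\ne(s_0,a_0)},
\]
and we denote it by $q_\theta$. Each of the components of $\theta$ lies in $\rn\times Z$. So the reduced parameters of $\mathcal C$ form a finite union $\Theta$ of definable sets of dimension at most $\kappa$. Consider the definable set
\[
\big\{(\theta,\gamma_1,\dots,\gamma_{\kappa+1}):\theta\in\Theta,\ q_\theta\neq q_\M,\ q_\theta(\gamma_i)=q_\M(\gamma_i)\text{ for all }i\big\}.
\]
By (i), its fibers over $\Theta$ are finite. By (O3) it has dimension at most $\kappa$, and so does its projection to $[0,1)^{\kappa+1}$. This projection has measure zero, by (O2). Outside it, agreement at the $\gamma_i$ implies $q_{\M'}=q_\M$, and hence equivalence.

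(iii) For the states and actions of $\M$, the reduced parameters form a definable subset of $\rn^\kappa$ with nonempty interior. Observation at $j<\kappa$ discount factors defines a definable map from this set to $\rn^j$. The union of its finite fibers is definable by (O1), and has dimension at most $j$ by (O3). Hence almost every parameter lies in an infinite fiber. Each equivalence class accounts for only finitely many reduced parameters.
\end{proof}

\begin{rmk}
The observations can all come from one agent whose own discount factor $\beta\in(0,1]$ is unknown. Suppose she is told that the process will stop after each step with probability $1-\gamma$, with no further reward. She then discounts at $\beta\gamma$. For any probability vector $\xi$, her policy is also that of an agent with discount factor $\gamma$ and transition laws $\beta P_{sa}+(1-\beta)\xi$, since the two Bellman operators differ only by a multiple of the constant function. This modified kernel inherits distinct choices and steerability. Theorems~\ref{thm:main} and~\ref{thm:finite} therefore recover a generic reward from her first decision, as the announced stopping probability varies.
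\end{rmk}

\begin{rmk}
These results concern exact probabilities, and the inverse problem can be badly conditioned. If $s$ cannot be reached from $s_0$ in fewer than $\ell\ge1$ steps, then changing $f(s,\cdot)$ by at most $\varepsilon$ changes $\log q_\M(\gamma)$ by at most $2\varepsilon\gamma^\ell/(1-\gamma)$. Observing the agent in more states therefore remains valuable for estimation, although Theorem~\ref{thm:main} shows that it is not needed for identification.
\end{rmk}

\begin{thebibliography}{99}

\bibitem[An et~al.(2021)]{an}
Y. An, Y. Hu, and R. Xiao. Dynamic decisions under subjective expectations: A structural analysis. \emph{Journal of Econometrics}, 222:645--675, 2021.

\bibitem[Ax(1971)]{ax}
J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem[Batra(2026)]{batra}
N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

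\bibitem[Cao et~al.(2021)]{cao}
H. Cao, S. N. Cohen, and {\L}. Szpruch. Identifiability in inverse reinforcement learning. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.03498.

\bibitem[Fefferman(1994)]{fefferman}
C. Fefferman. Reconstructing a neural net from its output. \emph{Revista Matem\'atica Iberoamericana}, 10:507--555, 1994.

\bibitem[Givan et~al.(2003)]{givan}
R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. \emph{Artificial Intelligence}, 147:163--223, 2003.

\bibitem[Kalman(1964)]{kalman}
R. E. Kalman. When is a linear control system optimal? \emph{Journal of Basic Engineering}, 86:51--60, 1964.

\bibitem[Kim et~al.(2021)]{kim}
K. Kim, S. Garg, K. Shiragur, and S. Ermon. Reward identification in inverse reinforcement learning. In \emph{International Conference on Machine Learning}, 2021.

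\bibitem[Letcher et~al.(2026)]{letcher}
A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and O. Richardson. Inverting the Bellman equation: From $Q$-values to world models. arXiv:2606.21173, 2026.

\bibitem[Lucas(1976)]{lucas}
R. E. Lucas. Econometric policy evaluation: A critique. \emph{Carnegie-Rochester Conference Series on Public Policy}, 1:19--46, 1976.

\bibitem[Magnac and Thesmar(2002)]{magnac}
T. Magnac and D. Thesmar. Identifying dynamic discrete decision processes. \emph{Econometrica}, 70:801--816, 2002.

\bibitem[Ng and Russell(2000)]{ng}
A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. In \emph{International Conference on Machine Learning}, 2000.

\bibitem[Richens et~al.(2025)]{richens}
J. Richens, D. Abel, A. Bellot, and T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.

\bibitem[Ritt(1927)]{ritt}
J. F. Ritt. A factorization theory for functions $\sum_{i=1}^n a_ie^{\alpha_ix}$. \emph{Transactions of the American Mathematical Society}, 29:584--596, 1927.

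\bibitem[Rolland et~al.(2022)]{rolland}
P. Rolland, L. Viano, N. Sch\"urhoff, B. Nikolov, and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2209.10974.

\bibitem[Sontag(2002)]{sontag}
E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12:553--583, 2002.

\bibitem[van den Dries(1998)]{dries}
L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Wilkie(1996)]{wilkie}
A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9:1051--1094, 1996.

\bibitem[Yao et~al.(2024)]{yao}
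J. Yao, W. Pan, F. Doshi-Velez, and B. E. Engelhardt. Inverse reinforcement learning with multiple planning horizons. arXiv:2409.18051, 2024.

\bibitem[Zilber(2005)]{zilber}
B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. \emph{Annals of Pure and Applied Logic}, 132:67--95, 2005.

\end{thebibliography}

\end{document}
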